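# Every Violation of Composition Can Be Extended to Trap Greedy Equivalence Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we prove a converse to the theorem of Chickering and Meek (2002) that greedy equivalence search (GES) finds an inclusion-optimal Bayesian network when the generative distribution has the composition property. We work with finite-valued variables, the BIC score and the large-sample limit, and we consider the algorithm GES$_k$ that may add $k$ edges per step. A distribution satisfies *$k$-composition* if, in every context, a variable that depends on a set also depends on some subset of size at most $k$. We show that this property holds if and only if GES$_k$ succeeds, for almost all conditional probability tables, on every model obtained from the distribution by adding descendants, hiding variables and selecting. We then ask how special a violation must be when the variables are arbitrary functions of independent noise. If all the noise is generic except for one variable with $r$ states, GES$_k$ is guaranteed to succeed exactly when $r<2^k$. In contrast, for every $k$ we construct a noise model in which GES$_k$ fails on a set of parameters of codimension only two.

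## 1 Introduction

Meek (1997) and Chickering (2002) showed that GES recovers the generative structure, given enough data, when the generative distribution is perfect with respect to a DAG. Chickering and Meek (2002) weakened the assumption to the composition property, under which GES finds an inclusion-optimal model. The same assumption underlies later guarantees, such as that of Nielsen, Kočka and Peña (2003) for a randomized search.

Two questions remain. Can the assumption be weakened further? And, as Chickering and Meek asked, in what situations is it violated? A recent survey (Boege, 2025) notes that little is known about how composition fails.

The familiar obstacle to greedy search is a parity of fair coins, where the variables are pairwise independent and no first edge is ever added (see, e.g., Lantz, Ray and Page, 2007). This example does not settle either question. It is a very special violation, and GES handles some other violations without difficulty (Section 4.2). One might also hope that the remaining failures become ever more exceptional as the search adds more edges per step. Margaritis (2009) uses larger steps of this kind for feature selection.

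We give three results, all for finite-valued variables and the BIC score in the large-sample limit.

First, *every* violation of composition can be made to defeat GES. We place the offending variables upstream of an ordinary Bayesian network with eight binary observed variables, and we select on the context in which the violation occurs. For an open set of tables, GES then returns a model that cannot represent the observed distribution. The same holds for $k$-composition and GES$_k$, with $3k+5$ observed variables. Conversely, $k$-composition survives almost every such extension. Composition in every context is therefore the weakest sufficient condition for GES that is stable under hiding, selection and the addition of typical variables.

Second, we determine the step size needed when a limited amount of noise is not generic. Garrabrant (2021) and Garrabrant et al. (2024) show that the independencies holding for all distributions of independent noise satisfy composition, whatever functions of the noise are observed. We show that if $t$ noise bits have a fixed, arbitrary distribution and the rest are generic, then steps of $t+1$ edges always suffice, and steps of $t$ edges need not.

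Third, no such bound holds if we count equations among the parameters instead of fixed parameters. For every $k$ there is a noise model in which GES$_k$ fails on a set of codimension two. For GES itself, codimension one is attained by a Bayesian network with hidden variables and strictly positive tables.

Section 2 gives notation and the earlier results that we use. Section 3 proves the converse theorem and the positive results. Section 4 constructs the extremal examples, and Section 5 discusses what remains open.

## 2 Background

Upper-case letters denote variables, lower-case letters their states, and bold letters sets. Every variable has finitely many states, and every node of a network has at least two. The data consist of $m$ independent records from a distribution $p$ over the observed variables $\mathbf O=\{X_1,\dots,X_n\}$. "In the limit" means with probability tending to one as $m\to\infty$. "Almost every" refers to Lebesgue measure.

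### 2.1 DAG Models and Optimality

A DAG $\mathcal G$ *includes* $p$ if $p$ factors according to $\mathcal G$. It is *inclusion optimal* if it includes $p$ and no DAG representing a strictly smaller set of distributions does. Two DAGs are *equivalent*, written $\mathcal G\approx\mathcal H$, if they represent the same distributions. This happens exactly when they have the same adjacencies and v-structures (Verma and Pearl, 1990).

The *family* of a node consists of the node and its parents. Let
$$c(\mathcal G)=\{\mathbf T: X_i\in\mathbf T\subseteq\{X_i\}\cup\mathbf{Pa}_i\text{ for some }i\}.$$
This is the support of the characteristic imset of Studený, Hemmecke and Lindner (2010). By acyclicity, the node $X_i$ in the definition is unique, and we call it the *sink* of $\mathbf T$. If $X_i$ has $r_i$ states, the number of parameters of $\mathcal G$ is
$$d(\mathcal G)=\sum_{\mathbf T\in c(\mathcal G)}\ \prod_{X_i\in\mathbf T}(r_i-1).\tag{1}$$

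### 2.2 The Scoring Criterion

The BIC score $S(\mathcal G)$ is the maximized log likelihood minus $\frac12d(\mathcal G)\log m$. On the support of $p$, define $p_{\mathcal G}=\prod_i p(x_i\mid\mathbf{pa}_i)$. With $H_p$ denoting entropy, let
$$\Delta_p(\mathcal G)=\sum_iH_p(X_i\mid\mathbf{Pa}_i)-H_p(\mathbf O)=\mathrm{KL}(p\,\|\,p_{\mathcal G}).$$
This quantity is zero exactly when $\mathcal G$ includes $p$. The following facts are standard. We give a proof because we allow $p$ to have zeros.

**Lemma 1** *In the limit, $S(\mathcal G)>S(\mathcal H)$ if either (a) $\Delta_p(\mathcal G)<\Delta_p(\mathcal H)$, or (b) $p_{\mathcal G}=p_{\mathcal H}$ and $d(\mathcal G)<d(\mathcal H)$.*

**Proof:** Let $\hat p$ be the empirical distribution. The maximized log likelihood exceeds $\sum_{\text{records}}\log p_{\mathcal G}$ by $m$ times a sum of $n$ conditional divergences of $\hat p$ from $p$. Each lies between $0$ and $\mathrm{KL}(\hat p\,\|\,p)=O_P(1/m)$. Hence
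$$S(\mathcal G)=\sum_{\text{records}}\log p_{\mathcal G}-\tfrac12d(\mathcal G)\log m+O_P(1).$$
Part (b) is immediate, and part (a) follows from the law of large numbers. □

In particular, BIC is *locally consistent*. In the limit, adding $Y\to X$ raises the score if $X$ depends on $Y$ given its current parents, and lowers it otherwise.

When $p$ is strictly positive, the Bayesian (BDe) criterion differs from BIC by $O_P(1)$ (Haughton, 1988), so Lemma 1 holds for it too. All our negative results use strictly positive observed distributions, and thus apply to both criteria.

### 2.3 Greedy Search

A *$k$-addition* moves from an equivalence class to the class of a DAG obtained by adding at most $k$ edges to one of its members. The algorithm GES$_k$ starts from the empty graph and makes a best-scoring $k$-addition for as long as this improves the score. It then runs backward equivalence search (BES), which does the same with single-edge deletions. GES$_1$ is GES.

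A search *succeeds* on $p$ if, in the limit, it returns an inclusion-optimal model. It *fails* if, in the limit, it returns a model that does not include $p$.

**Theorem 2 (Chickering and Meek, 2002, Theorem 3)** *If BES starts from a class that includes $p$ and uses a locally consistent criterion, then in the limit it returns an inclusion-optimal model.*

Our negative results cover a wider class of algorithms than GES$_k$.

**Definition ($k$-Bounded Search)** *A search over equivalence classes is $k$-bounded if:*

1. *It starts from the empty graph.*
2. *Each move improves the score and raises the number of edges by at most $k$.*
3. *Until it first reaches a state that no $k$-addition improves, it keeps moving, each time to a state that scores at least as well as every $k$-addition.*

GES$_k$ is $k$-bounded, and it remains so if we add greedy edge reversals or repeat its phases. The unrestricted GES of Chickering and Meek is $1$-bounded.

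### 2.4 Composition

A *context* is an assignment $\mathbf Z=\mathbf z$ of positive probability, where $\mathbf Z$ may be empty.

**Definition ($k$-Composition)** *A distribution satisfies $k$-composition, for $k\ge1$, if the following holds for all disjoint $\{X\},\mathbf Y,\mathbf Z$ and every context $\mathbf z$. If $X\perp\!\!\!\perp\mathbf Y'\mid\mathbf z$ for every $\mathbf Y'\subseteq\mathbf Y$ with $|\mathbf Y'|\le k$, then $X\perp\!\!\!\perp\mathbf Y\mid\mathbf z$.*

For $k=1$ this is the assumption of Chickering and Meek, required in each context separately. Any violation of their assumption is therefore a violation of $1$-composition. Contexts matter because, as Peña, Nilsson, Björkegren and Tegnér (2006) point out, the usual property can be lost by selecting on one state of a variable. By its definition, $k$-composition is preserved by both hiding and selection.

The sufficiency argument of Chickering and Meek carries over directly.

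**Lemma 3** *If $p$ satisfies $k$-composition, then GES$_k$ succeeds on $p$.*

**Proof:** Suppose $\mathcal G$ does not include $p$. Then some node $X$ depends on its other non-descendants in some context of its parents. In that context it depends on a set of at most $k$ of them. Making these parents of $X$ strictly lowers $\Delta_p$. By Lemma 1, the forward phase cannot stop at $\mathcal G$. Now apply Theorem 2. □

## 3 Results

In this section, we prove the converse of Lemma 3 and then give a sufficient condition for $k$-composition. The converse concerns a distribution embedded in a larger domain.

**Definition (Extension)** *An extension of a distribution $\mu$, called the source, is obtained by adding variables one at a time. Each new variable has parents among the earlier variables and a full conditional probability table. Every variable is then designated as observed, hidden, or selected in a given state, with the selection event having positive probability.*

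### 3.1 Every Violation Yields a Trap

Our plan is to lead the search, one forced step after another, to a DAG from which the violation cannot be detected. Fix $k$, and take $3k+5$ binary variables
$$X,\quad W,\quad\mathbf Y=\{Y_0,\dots,Y_k\},\quad\mathbf U=\{U_0,\dots,U_k\},\quad\mathbf V=\{V_0,\dots,V_k\}.$$
The DAG $\mathcal T$ has the following edges, listed in order:

1. $V_0\to X,\dots,V_k\to X$, and then $W\to X$.
2. $U_0\to W,\dots,U_k\to W$, and then $Y_0\to W,\dots,Y_k\to W$.
3. For $b=k,k-1,\dots,1$ in turn, the edges $Y_a\to Y_b$ with $a<b$.

Let $M$ be the number of edges, and let $\mathcal T_j$ consist of the first $j$ of them.

**Lemma 4** *Let $\mathcal H$ be a DAG over these variables.*

*(a) If $\mathcal H$ has at most $j$ edges and $c(\mathcal H)\supseteq c(\mathcal T_j)$, then $\mathcal H\approx\mathcal T_j$.*

*(b) If $\mathcal H$ has at most $M+k$ edges and $c(\mathcal H)\supseteq c(\mathcal T)$, then no family of $\mathcal H$ contains $\{X\}\cup\mathbf Y$.*

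**Proof:** Suppose $c(\mathcal H)\supseteq c(\mathcal G)$ for some DAG $\mathcal G$. The two-element sets show that $\mathcal H$ has every adjacency of $\mathcal G$. The three-element sets show that every v-structure of $\mathcal G$ is a v-structure of $\mathcal H$, unless its endpoints are adjacent in $\mathcal H$.

(a) The two graphs have the same adjacencies, and $\mathcal H$ has every v-structure of $\mathcal T_j$. It remains to show that a two-edge path that is not a collider in $\mathcal T_j$ is not a v-structure in $\mathcal H$. The middle node of such a path is $W$ or some $Y_b$.

If it is $W$, the path uses $W\to X$. This edge keeps its direction in $\mathcal H$, because it lies in the v-structure $V_0\to X\leftarrow W$.

If it is $Y_b$, order the nodes as $Y_0,\dots,Y_k,W$. Let $C$ be the later endpoint of the path and $D$ the other. Both $D$ and $Y_b$ precede $C$, so the edge between them was listed after all edges into $C$. Hence $D$ and $C$ are adjacent.

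(b) At most $k$ adjacencies of $\mathcal H$ are absent from $\mathcal T$. Some $V_i$ is therefore not adjacent to $W$, which forces $W\to X$. Likewise, for each $j$ some $U_i$ is not adjacent to $Y_j$, which forces $Y_j\to W$. By acyclicity, $X$ is not a parent of $W$ or of any $Y_j$. Every other node would need $k+1$ new adjacencies to have all of $\mathbf Y$ as parents. □

Next we find distributions that reward the edges of $\mathcal T$ in the listed order.

**Lemma 5** *There is a distribution $q$ included in $\mathcal T$, and an open neighborhood $\mathcal N$ of $q$ consisting of strictly positive distributions, with the following property. For every $p\in\mathcal N$, every $j$, and every DAG $\mathcal H$ with $c(\mathcal H)\not\supseteq c(\mathcal T_j)$, we have $\Delta_p(\mathcal H)>\Delta_p(\mathcal T_j)$.*

**Proof:** List the sets of $c(\mathcal T)$ with at least two elements as $\mathbf T_1,\mathbf T_2,\dots$, so that for each $j$ those in $c(\mathcal T_j)$ form an initial segment, of length $s_j$. This is possible because $c(\mathcal T_j)$ grows with $j$.

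Code the states as $\pm1$, and let $\chi_l$ be the product of the variables in $\mathbf T_l$. For small $\delta>0$, let $q$ be the Bayesian network on $\mathcal T$ with tables
$$q(x_i\mid\mathbf{pa}_i)=\frac12\Big(1+\delta\sum_{l:\ \mathbf T_l\text{ has sink }X_i}2^{-l/2}\chi_l\Big).$$
The marginal of $q$ on a set $\mathbf A$ is $2^{-|\mathbf A|}(1+\varepsilon)$, where $\varepsilon$ has mean zero under the uniform distribution and
$$\varepsilon=\delta\sum_{\mathbf T_l\subseteq\mathbf A}2^{-l/2}\chi_l+O(\delta^2).$$
The $\chi_l$ are orthonormal, and $(1+\varepsilon)\log(1+\varepsilon)=\varepsilon+\varepsilon^2/2+O(\varepsilon^3)$. Therefore
$$H_q(\mathbf A)=|\mathbf A|\log2-\frac{\delta^2}{2}\sum_{\mathbf T_l\subseteq\mathbf A}2^{-l}+O(\delta^3).$$
Applying this to the families and parent sets of any DAG $\mathcal H$ gives
$$\Delta_q(\mathcal H)=\frac{\delta^2}{2}\sum_{\mathbf T_l\notin c(\mathcal H)}2^{-l}+O(\delta^3).$$
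The sum is less than $2^{-s_j}$ for $\mathcal H=\mathcal T_j$. It is at least $2^{-s_j}$ when $c(\mathcal H)\not\supseteq c(\mathcal T_j)$. For small $\delta$ the finitely many required inequalities thus hold at $q$, and by continuity they hold nearby. □

**Lemma 6** *Let $p\in\mathcal N$ satisfy:*

*(i) The marginal of $p$ on $\mathbf O\setminus\{X\}$ is included in $\mathcal T$ with $X$ removed.*

*(ii) For each $j$, $X\perp\!\!\!\perp\mathbf U\cup(\mathbf Y\setminus\{Y_j\})\mid W,\mathbf V$.*

*Then, in the limit, $\mathcal T$ is the unique best-scoring class with at most $M+k$ edges, and every $k$-bounded search returns it.*

**Proof:** Let $p'=p_{\mathcal T}$. By (i), $p'=p(\mathbf O\setminus\{X\})\,p(X\mid W,\mathbf V)$. Together with (ii), this shows that $p$ and $p'$ have the same marginal on every set that does not contain $\{X\}\cup\mathbf Y$.

Let $\mathcal H\not\approx\mathcal T$ have at most $M+k$ edges. If $c(\mathcal H)\not\supseteq c(\mathcal T)$, then $\mathcal T$ scores higher by Lemmas 5 and 1(a).

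Otherwise, Lemma 4(b) shows that $p$ and $p'$ agree on every family of $\mathcal H$ and of $\mathcal T$. Hence $p_{\mathcal H}=p'_{\mathcal H}$, and
$$\Delta_p(\mathcal H)-\Delta_p(\mathcal T)=\Delta_{p'}(\mathcal H)-\Delta_{p'}(\mathcal T)=\Delta_{p'}(\mathcal H)\ge0.$$
If the inequality is strict, Lemma 1(a) applies. If not, then $p_{\mathcal H}=p'=p_{\mathcal T}$. Moreover $c(\mathcal H)\ne c(\mathcal T)$ by Lemma 4(a), so $d(\mathcal H)>d(\mathcal T)$ by Equation 1, and Lemma 1(b) applies. This proves the first claim.

Lemmas 4(a), 5 and 1(a) also show that $\mathcal T_j$ is the unique best class with at most $j$ edges. Suppose a $k$-bounded search has reached $\mathcal T_i$ with $i<M$. The graph $\mathcal T_{\min(i+k,M)}$ is a $k$-addition, and it is the unique best class with at most $i+k$ edges. The search must move there. By induction it reaches $\mathcal T$, from which no permitted move improves the score. □

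It remains to attach the source. A *witness* for $\mu$ consists of a context $\mathbf Z=\mathbf z$, a variable $A$, and nonempty blocks of variables $\mathbf B_0,\dots,\mathbf B_k$, all disjoint. We require that, in this context, $A$ is independent of the union of any $k$ blocks but not of the union of all of them.

Every violation of $k$-composition gives a witness. Take a minimal set on which the violating variable depends. It has more than $k$ elements, so it can be split into $k+1$ nonempty blocks.

**Theorem 7** *Suppose $\mu$ violates $k$-composition, and fix a witness. There is an extension of $\mu$ with $3k+5$ binary observed variables, and a choice $\theta_0$ of strictly positive tables, such that every $k$-bounded search fails for all tables $\theta$ near $\theta_0$. The same holds for all pairs $(\mu',\theta)$ near $(\mu,\theta_0)$ in which $\mu'$ has the same witness. The observed distribution is strictly positive, and the only selection is on the context of the witness.*

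**Proof:** Select on $\mathbf Z=\mathbf z$ and hide the rest of the source. Add hidden binary variables $\mathbf L=\{L_0,\dots,L_k\}$ that form a complete DAG and have no other parents. Then add the observed variables as follows:

- The $U_i$ and $V_i$ are roots.
- $Y_j$ has parents $L_j$ and $\mathbf B_j$.
- $W$ has parents $\mathbf L$ and $\mathbf U$.
- $X$ has parents $W$, $\mathbf V$ and $A$.

The selection simply replaces $\mu$ by $\mu(\cdot\mid\mathbf z)$.

Conditions (i) and (ii) of Lemma 6 hold for all tables. For (i), the marginal on $\mathbf O\setminus\{X\}$ is $p(\mathbf y)\,p(w\mid\mathbf y,\mathbf u)\prod_ip(u_i)p(v_i)$, and $\mathbf Y$ is complete in $\mathcal T$. For (ii), the variables $\mathbf U,\mathbf V,W$ and $\mathbf Y\setminus\{Y_j\}$ involve the source only through the blocks other than $\mathbf B_j$. They are therefore jointly independent of $A$. Given these variables, $X$ has distribution $\sum_a\mu(a\mid\mathbf z)\,\theta(x\mid w,\mathbf v,a)$, which depends only on $w$ and $\mathbf v$.

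Some tables give $p=q$. Let $\mathbf L$ be distributed as $\mathbf Y$ is under $q$, and let $Y_j$ copy $L_j$. Give $\mathbf U,\mathbf V,W$ and $X$ their tables from $q$, with $\mathbf L$ in place of $\mathbf Y$ and with $A$ ignored. By continuity, $p\in\mathcal N$ on a nonempty open set of strictly positive tables.

Finally, $\mathcal T$ includes $p$ only if $X\perp\!\!\!\perp\mathbf Y\mid W,\mathbf V$. This is a system of polynomial equations in the tables, and they are not all identities. To see this, choose states $a$ and $\mathbf b=(\mathbf b_0,\dots,\mathbf b_k)$ with
$$\mu(a,\mathbf b\mid\mathbf z)\ne\mu(a\mid\mathbf z)\,\mu(\mathbf b\mid\mathbf z).$$
Let $X$ indicate $A=a$, let $Y_j$ indicate $\mathbf B_j=\mathbf b_j$, and make the other tables uniform. The independence fails for these tables, so it fails on a dense open set.

We can thus choose strictly positive $\theta_0$ for which $p\in\mathcal N$ and $\Delta_p(\mathcal T)>0$. Both conditions are open in $(\mu,\theta)$, and (i) and (ii) use only the witness. Lemma 6 completes the proof. □

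### 3.2 Typical Extensions Create No Violation

We now show that the failure in Theorem 7 is due to the source alone.

**Theorem 8** *If $\mu$ satisfies $k$-composition, then so does every extension of $\mu$, for almost every choice of tables.*

**Proof:** We first note that $k$-composition extends to arbitrary, possibly overlapping, sets $\mathbf A$ and $\mathbf B$:

$(*)$ If $\mathbf A\perp\!\!\!\perp\mathbf B'\mid\mathbf z$ for all $\mathbf B'\subseteq\mathbf B$ with $|\mathbf B'|\le k$, then $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf z$.

Indeed, a variable in $\mathbf Z$ or in $\mathbf A\cap\mathbf B$ is constant in the context and can be dropped. For the remaining members $A_1,A_2,\dots$ of $\mathbf A$, the hypothesis gives $A_i\perp\!\!\!\perp\mathbf B'\mid\mathbf z,a_1,\dots,a_{i-1}$. Apply $k$-composition in these contexts, and then the chain rule.

Hiding and selection preserve $k$-composition, and the exceptional set of tables is semialgebraic. By Fubini's theorem, it suffices to treat one new variable $C$ with parents $\mathbf P$.

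Each independence statement is a system of polynomial equations in the table of $C$. For almost every table, then, the table is strictly positive and a statement holds only if it holds for *all* tables. Suppose that $X\perp\!\!\!\perp\mathbf Y'\mid\mathbf z$ for all tables and all $\mathbf Y'\subseteq\mathbf Y$ of size at most $k$. We show that $X\perp\!\!\!\perp\mathbf Y\mid\mathbf z$. This is clear if $C$ is not involved, which leaves three cases.

*Case 1: $C=X$.* Letting $C$ indicate each state of $\mathbf P$ in turn gives $\mathbf P\perp\!\!\!\perp\mathbf Y'\mid\mathbf z$. By $(*)$, $\mathbf P\perp\!\!\!\perp\mathbf Y\mid\mathbf z$, and so $C\perp\!\!\!\perp\mathbf Y\mid\mathbf z$.

*Case 2: $C\in\mathbf Y$.* Put $\mathbf Y^-=\mathbf Y\setminus\{C\}$. The same tables give $X\perp\!\!\!\perp\mathbf P\cup\mathbf Y''\mid\mathbf z$ for all $\mathbf Y''\subseteq\mathbf Y^-$ of size at most $k-1$. A subset of $\mathbf P\cup\mathbf Y^-$ of size at most $k$ lies either in such a set $\mathbf P\cup\mathbf Y''$ or in $\mathbf Y^-$. By $(*)$, $X\perp\!\!\!\perp\mathbf P\cup\mathbf Y^-\mid\mathbf z$, and so $X\perp\!\!\!\perp\mathbf Y\mid\mathbf z$.

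*Case 3: $C\in\mathbf Z$.* Write $\mathbf z=(c,\mathbf z')$. For each state $\mathbf a$ of $\mathbf P$, let $K_{\mathbf a}$ be the matrix with entries $\mu(x,\mathbf y',\mathbf a\mid\mathbf z')$. The hypothesis says that $\sum_{\mathbf a}\theta(c\mid\mathbf a)K_{\mathbf a}$ has rank at most one for all weights in $[0,1]$.

A sum of two rank-one matrices has rank at most one only if they share a column space or a row space. If two equivalence relations together cover all pairs, one of them does so alone. Hence the nonzero $K_{\mathbf a}$ all share a column space or all share a row space. In other words, for each $\mathbf Y'$,
$$X\perp\!\!\!\perp\mathbf Y'\cup\mathbf P\mid\mathbf z'\qquad\text{or}\qquad\{X\}\cup\mathbf P\perp\!\!\!\perp\mathbf Y'\mid\mathbf z'.$$
If $X$ depends on $\mathbf P$ given $\mathbf z'$, the first alternative is impossible. Otherwise the second implies the first. So one alternative holds for every $\mathbf Y'$, and by $(*)$ it holds for $\mathbf Y$. Multiplying the resulting factorization by $\theta(c\mid\mathbf a)$ and summing over $\mathbf a$ gives $X\perp\!\!\!\perp\mathbf Y\mid\mathbf z$. □

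**Corollary 9** *A distribution satisfies $k$-composition if and only if GES$_k$ succeeds on each of its extensions for almost every choice of tables.*

**Proof:** Combine Theorem 8 with Lemma 3 for one direction. Theorem 7 gives the other. □

### 3.3 Models with Mostly Generic Noise

Many mechanisms, such as deterministic gates, noisy-OR gates and decision trees, do not have typical tables. The following class of models covers them.

**Definition (Noise Model)** *A noise model has mutually independent variables $N_1,\dots,N_s$ and $R$. The distributions of the $N_i$ are its parameters. The distribution of $R$ is fixed and arbitrary, and $R$ may have a single state. The observed variables and the selection event are fixed functions of $(N_1,\dots,N_s,R)$.*

A Bayesian network is a noise model with one $N_i$ for each row of each table. To analyze noise models we need a known bound (Frankl and Pach, 1983; Kahle, 2010), whose short proof we recall.

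**Lemma 10** *Two distributions over $\mathbf Y$ are equal if each is supported on fewer than $2^k$ points and they agree on all marginals of at most $k$ variables.*

**Proof:** It suffices to show that a nonzero real function whose marginals on at most $k$ variables vanish has at least $2^{k+1}$ support points. Its values sum to zero, so it has at least two, which settles $k=0$. For $k\ge1$, choose a variable on which two support points differ. The two corresponding slices are nonzero, and their marginals on at most $k-1$ variables vanish. By induction, each has at least $2^k$ support points. □

When $k=1$, the composition statement below follows from Garrabrant (2021) and Garrabrant et al. (2024). The idea of factoring multilinear probabilities appears in the first of these works and in Miklau and Suciu (2004). The new part is the dependence on $R$.

**Theorem 11** *If $R$ has fewer than $2^k$ states, then for almost all parameters the observed distribution of a noise model satisfies $k$-composition, and GES$_k$ succeeds.*

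**Proof:** Treat the probabilities $\theta_i(n_i)$ as indeterminates, in one block for each $N_i$. An event $E$ has probability
$$\sum_{\mathbf n}\Pr(E\mid\mathbf N=\mathbf n)\prod_i\theta_i(n_i),$$
which is homogeneous of degree one in each block. The equations expressing an independence are also homogeneous in each block. For almost all parameters, they therefore hold only if they are polynomial identities.

Fix $X$ and $\mathbf Y$, and let $E$ be a context intersected with the selection event. Let $F_x$ be the polynomial of the event $E\cap\{X=x\}$, and define $F_{x,\mathbf y'}$ and $F_{x,\mathbf y}$ similarly. Suppose that $X\perp\!\!\!\perp\mathbf Y'\mid E$ identically, for every $\mathbf Y'\subseteq\mathbf Y$ of size at most $k$.

Write $F_x=f_x\,g$, where $g$ is the greatest common divisor of the $F_x$. Divisors of a polynomial that is homogeneous in each block have the same property. So the blocks split into sets $I$ and $J$, where the $f_x$ involve only $I$ and $g$ involves only $J$.

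Independence gives $F_{x,\mathbf y'}=f_x\,g_{\mathbf y'}$ for a rational function $g_{\mathbf y'}$ that does not depend on $x$. The $f_x$ have no common factor, so $g_{\mathbf y'}$ is a polynomial. By counting degrees, it involves only $J$. Writing coefficients in brackets, we obtain
$$\Pr(E,x\mid\mathbf n)=f_x[\mathbf n_I]\,g[\mathbf n_J],\qquad\Pr(E,x,\mathbf y'\mid\mathbf n)=f_x[\mathbf n_I]\,g_{\mathbf y'}[\mathbf n_J].$$

Whenever the first quantity is positive, consider the distribution of $\mathbf Y$ given $E$, $x$ and $\mathbf n$. Only $R$ remains random, so this distribution has fewer than $2^k$ support points. Its marginal on $\mathbf Y'$ is $g_{\mathbf y'}[\mathbf n_J]/g[\mathbf n_J]$. By Lemma 10, the distribution depends only on $\mathbf n_J$. Call it $\nu(\cdot\mid\mathbf n_J)$. Then
$$F_{x,\mathbf y}=f_x\cdot\sum_{\mathbf n_J:\ g[\mathbf n_J]\ne0}g[\mathbf n_J]\,\nu(\mathbf y\mid\mathbf n_J)\prod_{i\in J}\theta_i(n_i).$$
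This is a function of $x$ times a function of $\mathbf y$, so $X\perp\!\!\!\perp\mathbf Y\mid E$. Lemma 3 gives the last claim. □

## 4 Examples

In this section, we apply Theorem 7 to three sources. Each witness has an empty context and single-variable blocks, so none of the examples involves selection.

### 4.1 Fair Coins

The first example shows that the threshold in Theorem 11 is exact.

**Theorem 12** *For every $k$ there is a noise model, with $R$ uniform on $2^k$ states, in which every $k$-bounded search fails on a nonempty open set of parameters.*

**Proof:** We use additive secret sharing. Let $R$ consist of $k$ fair bits $B_1,\dots,B_k$. Let $A$ be a noise bit, and put $B_0=A\oplus B_1\oplus\dots\oplus B_k$. Then $A,B_0,\dots,B_k$ is a witness whenever $A$ is not constant. Apply Theorem 7, and represent each row of each new table by its own noise variable. □

Thus a model with $t$ fixed noise bits can require steps of $t+1$ edges, and with the other noise generic it never requires more. In particular, a single fair coin can defeat GES.

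### 4.2 One Equation

For a Bayesian network, the parameters that violate perfection lie on a finite union of hypersurfaces (Meek, 1995). Once there are hidden variables, the parameters on which GES fails can form a set of equally large dimension.

**Theorem 13** *There is a Bayesian-network structure with five hidden and eight observed binary variables for which GES fails on a nonempty codimension-one submanifold of the strictly positive parameters.*

**Proof:** Take the source $A\to B_0\leftarrow B_1$. Here $A\perp\!\!\!\perp B_1$ always holds, and $A\perp\!\!\!\perp B_0$ is the single equation
$$\sum_b\mu(B_1=b)\,\big[\mu(B_0=1\mid A=1,b)-\mu(B_0=1\mid A=0,b)\big]=0.$$
The gradient of the left side is nonzero. For one solution, let $A$ have bias $1/3$, let $B_1$ be fair, and let $B_0$ equal $A\oplus B_1$ with probability $3/4$. At this and all nearby solutions, $A,B_0,B_1$ is a witness. Apply Theorem 7 with $k=1$. □

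If the particular source in this proof is observed directly, GES succeeds. It joins $B_0$ and $B_1$, the only dependent pair. It then forms a v-structure at one of them, and either choice includes $\mu$. So composition is not necessary for an individual distribution, and the extensions in Corollary 9 are essential.

### 4.3 Two Equations

A witness with $k+1$ binary blocks and binary $A$ imposes $2^{k+1}-2$ constraints on the joint distribution. Theorem 12 obtains them from $k$ equations on the noise. We now obtain all of them from two.

**Theorem 14** *For every $k$ there is a noise model, with binary noise variables, constant $R$ and no selection, in which every $k$-bounded search fails on a nonempty submanifold of the parameters of codimension two.*

**Proof:** Let $s=2^{k+1}$. Arrange noise bits $N_1,\dots,N_s$ in a cycle, with indices taken modulo $s$. Let $\omega_i=\Pr(N_i=1)/\Pr(N_i=0)$, and impose
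$$\omega_1\omega_2\cdots\omega_s=1,\qquad\omega_1+\omega_1\omega_2+\dots+\omega_1\cdots\omega_{s-1}=1.\tag{2}$$
The products $x_j=\omega_1\cdots\omega_j$, for $1\le j\le s$, are smooth coordinates on the parameters. In these coordinates the equations read $x_s=1$ and $x_1+\dots+x_{s-1}=1$. They therefore define a nonempty submanifold of codimension two. Put $x_0=1$.

For distinct $a,j\in\{0,\dots,s-1\}$, let $E_{a,j}$ be the event that the bits equal to one are exactly $N_{a+1},\dots,N_j$, read around the cycle. These events are disjoint, because a nonempty proper arc determines its endpoints. Let $\gamma>0$ be the probability that all bits are zero. Then
$$\Pr(E_{a,j})=\gamma\,x_j/x_a,$$
where the first equation in (2) is used when $j<a$. By the second equation, for every $a\ne0$,
$$\Pr(E_{a,0})-\sum_{j\ne0,a}\Pr(E_{a,j})=\gamma\,\frac{1-(1-x_a)}{x_a}=\gamma.\tag{3}$$
We thus have $s-1$ differences of probabilities, over disjoint events, that are all equal.

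Let $A$ be one more noise bit. Identify each $a\in\{0,\dots,s-1\}$ with its $k+1$ binary digits, and let $\pi(a)$ be their parity. Define $\mathbf B=(B_0,\dots,B_k)$ by setting $\mathbf B=a$, for $a\ne0$, in either of two situations:

- $E_{a,0}$ occurs and $A=\pi(a)$.
- $E_{a,j}$ occurs for some $j\ne0,a$, and $A\ne\pi(a)$.

In all other situations, set $\mathbf B=0$. For $a\ne0$, Equation 3 gives
$$\Pr(\mathbf B=a\mid A=0)-\Pr(\mathbf B=a\mid A=1)=(-1)^{\pi(a)}\gamma.$$
The identity also holds for $a=0$, because both sides sum to zero over all $a$.

The right side is nonzero, but it vanishes when summed over any one digit. So $A,B_0,\dots,B_k$ is a witness at every solution of (2), whenever $A$ is not constant. Apply Theorem 7, and represent the rows of the new tables by noise bits. The bias of $A$ and the new tables range over an open set, so the codimension remains two. □

As an illustration, take $k=2$ and $\omega=(\frac17,1,1,1,1,1,1,7)$. The conditional probabilities of the states of $\mathbf B$, multiplied by $4096$, are as follows.

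| | $000$ | each of $001,010,100,111$ | each of $011,101,110$ |
|---|---|---|---|
| $A=0$ | 3781 | 42 | 49 |
| $A=1$ | 3774 | 49 | 42 |

The two rows differ, but they agree on the marginal of every pair of digits.

## 5 Conclusion and Final Remarks

We have shown how far the assumption of Chickering and Meek can be relaxed. If a guarantee for GES must survive hiding, selection and the addition of typical variables, then composition in every context is necessary as well as sufficient. Steps of $k$ edges weaken the requirement to exactly $k$-composition. Each extra edge per step pays for exactly one fixed bit of noise, but no step size protects against two equations among the noise parameters.

These results have limits. The lower bounds concern $k$-bounded searches and use hidden variables. They do not apply to BES started from the complete graph, which succeeds by Theorem 2. The dependence missed in our traps is weak, and we have not estimated the sample size at which the limiting behavior appears.

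Two questions about codimension remain open. For noise models with constant $R$, Theorems 11, 13 and 14 show that the smallest possible codimension of a failure set is one for GES, and is either one or two for GES$_k$ with $k\ge2$. We do not know which. Also, the source in Theorem 14 uses deterministic functions. We do not know whether the smallest codimension stays bounded, as $k$ grows, for Bayesian networks with strictly positive full tables.
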